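\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Call}{\mathcal{C}_{\mathrm{all}}}
\newcommand{\Cind}{\mathcal{C}_{\mathrm{ind}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Strong Convergence of the Random Actions Model without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random actions model, the agents of a finite strongly connected network take Bernoulli actions and move their opinions, with step size $\alpha$, towards the actions they observe. If the actions are conditionally independent, the opinions are known to converge almost surely to a common value, $0$ or $1$. We determine when this herding survives if simultaneous actions are correlated, possibly by an adversary who knows the past. For constant $\alpha\in(0,1)$ and a closed class of joint laws we give a necessary and sufficient condition, under which the herding time has a uniform exponential tail. One agent that is uncorrelated with the others suffices on every network. On an aperiodic graph, almost every choice of weights needs no assumption on the correlations. On a periodic graph, suitable correlations and initial opinions prevent herding for all weights. For a fixed network and $\alpha\to0$, a finite linear-algebraic criterion decides whether the worst mean herding time is of order $\alpha^{-2}$, larger but polynomial, or at least exponential in $1/\alpha$. We find the leading constant in the first case, and also for independent actions. Finally, we characterize the networks on which all deterministic step sizes with $\sum_t\alpha_t^2=\infty$ give herding under all correlations.
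\end{abstract}

\section{Introduction}
In the DeGroot model \cite{degroot}, agents average the opinions of their neighbors. Models with continuous opinions and discrete actions \cite{martins} assume instead that only behavior can be observed. The Random Actions (RA) model of Leshem and Scaglione \cite{LS} is of this kind. At time $t$, agent $i$ takes the action $a_{t,i}=1$ with probability $x_{t,i}$ and the action $0$ otherwise, and then
\begin{equation}\label{eq:RA}
x_{t+1}=(1-\alpha)x_t+\alpha Wa_t ,
\end{equation}
where $W$ is a stochastic matrix of trusts. It was stated in \cite{LS} that, for irreducible $W$, the vector $x_t$ converges almost surely to $\zero$ or $\one$. Abrahamsson, Danev and Larsson pointed out a gap in the argument and gave a proof \cite[Theorem~1]{ADL}. This is the theorem that we strengthen.

The most complete results for time-variant step sizes that we know of are due to Aletti, Crimaldi and Ghiglietti \cite{ACG1,ACG2}. The action probabilities in their networks of reinforced processes obey \eqref{eq:RA} with $\alpha_t$ in place of $\alpha$. For aperiodic $W$ and a nontrivial start, they show that almost sure herding is equivalent to $\sum_t\alpha_t^2=\infty$. Agreement has also been proved for discretized beliefs with more general decision rules \cite{arieli}, and for averaging with unbiased random quantization \cite{aysal}.

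In these network models the agents randomize independently. For the RA model, independence supplies a lower bound on the variance of the increments of a martingale. The abstract result \cite[Theorem~2.5]{ACG2} takes such a bound as a hypothesis. However, agents who follow the same news, or compete for a scarce good, do not act independently, and then the bound and the theorem can both fail. Suppose that two agents have opinion $1/2$, that all trusts equal $1/2$, and that a fair coin selects exactly one of them to take action $1$. Each action has the right probability, but the opinions never move.

The closest work on arbitrary dependence concerns random maps, or grand couplings, of a Markov chain. Building on Friedman \cite{friedman}, Gusev and Pribavkina \cite{GP} showed that failure to synchronize forces a partition of the states into sets of equal stationary mass. Grimmett and Holmes \cite{GH} asked whether all grand couplings of almost every chain coalesce. This was recently answered affirmatively, for every aperiodic strongly connected support \cite[Theorem~6.1]{classes}. Grand couplings give special processes of the form \eqref{eq:RA} with $\alpha=1$. For the RA model, partitions turn out not to be the right obstruction (Section~\ref{sec:discussion}).

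\section{Contributions}
We keep the update rule and the marginal law of each action, and let the joint law of the actions depend on the past. The basic obstruction to herding is a \emph{tie}: a joint law that gives all agents the same probability in $(0,1)$ of taking action $1$, while the total stationary mass of those who take it is not random. For a finite strongly connected network we prove the following.
\begin{itemize}
\item For constant $\alpha$, Theorem~\ref{thm:main} characterizes the closed classes of joint laws that guarantee herding, and shows that the herding time then has an exponential tail. By Corollary~\ref{cor:cases}, one uncorrelated agent is enough. This contains \cite[Theorem~1]{ADL}.
\item Independence can be dropped altogether, for almost all weights on a graph, if and only if the graph is aperiodic (Theorem~\ref{thm:generic}).
\item Theorems~\ref{thm:sharp} and \ref{thm:three} describe the mean herding time as $\alpha\to0$; see Table~\ref{tab:summary}.
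\item The condition $\sum_t\alpha_t^2=\infty$ of \cite{ACG2} remains sufficient under arbitrary dependence if and only if there is no tie (Theorem~\ref{thm:variant}).
\end{itemize}

\begin{table*}[t]
\centering
\caption{Herding for a fixed irreducible $W$. The terms and the entropy $h$ are defined in Section~\ref{sec:model}.}
\label{tab:summary}
\begin{tabular}{l|l|l|l}
Actions & Network & Herding guaranteed, $\alpha\in(0,1)$ constant & Worst mean time as $\alpha\to0$\\ \hline
independent & any & yes \cite{ADL} & $\sim 2h(1/2)/(\alpha^{2}\sum_i\pi_i^2)$\\
one agent uncorrelated & any & yes & $O(\alpha^{-2})$\\
arbitrary & no tie & yes & $\sim c\,\alpha^{-2}$, with $c$ explicit\\
arbitrary & ties, none invariant & yes & between $c\,\alpha^{-2}\log(1/\alpha)$ and $C\alpha^{1-2N}$\\
arbitrary & an invariant tie & if and only if there is no trap & at least $e^{c/\alpha}$, possibly infinite
\end{tabular}
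\end{table*}

Several tools are borrowed. The martingale $\pi^Tx_t$ comes from \cite{LS}. The observation that a unanimous run near a corner is likely to last forever is used in \cite{ADL,ACG2}. A tie is a joint mix of weighted Bernoulli variables in the sense of \cite{wang}, and our traps are controlled invariant sets in the spirit of \cite{bertsekas}. The limit in Theorem~\ref{thm:sharp} is the mean absorption time of a diffusion, as the approximations in \cite{norman,nagylaki} would suggest. The exponential drift argument in Lemma~\ref{lem:sync} is of the type in \cite{hajek}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} contains the results. Section~\ref{sec:discussion} treats grand couplings and computational complexity, and Section~\ref{sec:conclusions} lists what remains open. The lemmas are proved in the appendix.

\section{Models and Definitions}\label{sec:model}
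Throughout, $N\ge2$ and $W$ is an irreducible row-stochastic $N\times N$ matrix. Its stationary distribution is $\pi$, and $p=\min_i\pi_i>0$. Unless we say otherwise, $\alpha\in(0,1)$ is constant. For $u\in[0,1]$ let
\[
\hat u=\min\{u,1-u\},\quad h(u)=-u\log u-(1-u)\log(1-u).
\]
We use the norm $\|f\|^2=\sum_i\pi_if_i^2$, its inner product, and the orthogonal projection $\Pi f=f-(\pi^Tf)\one$.

\subsection{The RA model with dependent actions}
A \emph{profile} is a vector $a\in\{0,1\}^N$. A \emph{law} $\mu$ is a probability distribution on profiles, and $\bar\mu$ is its mean. A \emph{dependence class} is a closed set $\cC$ of laws such that every $x\in[0,1]^N$ is the mean of some member. Three examples are
\begin{itemize}
\item $\Cind$, the product laws, which give the model of \cite{LS,ADL};
\item $\cC_k$, the laws with $\Cov(a_k,a_j)\ge0$ for all $j$, where $k$ is one fixed agent;
\item $\Call$, the set of all laws.
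\end{itemize}
Clearly $\Cind\subset\cC_k\subset\Call$. The letters $c,C$ denote positive constants that depend only on $W$ and $\cC$ and may change from line to line.

\subsection{Probability model}
A \emph{$\cC$-process} is specified by $x_0\in[0,1]^N$ and, for each finite word $(a_0,\dots,a_{t-1})$ of profiles, a law in $\cC$ whose mean is the vector $x_t$ given by \eqref{eq:RA}. This law is the conditional distribution of $a_t$. A \emph{process} is a $\Call$-process. We write $\P_t,\E_t,\Var_t$ for conditioning on $a_0,\dots,a_{t-1}$. Given the past at a finite stopping time, the future of a $\cC$-process is again a $\cC$-process; we call this \emph{restarting}. Random initial opinions are covered by conditioning on them. Hidden common signals are covered by $\Call$, by the tower property.

Put $q_t=\pi^Tx_t$ and $b_t=\pi^Ta_t$. Then
\begin{equation}\label{eq:martingale}
q_{t+1}=q_t+\alpha(b_t-q_t),\qquad \E_tb_t=q_t ,
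\end{equation}
so $q_t$ is a bounded martingale, with a limit $q_\infty$. A process \emph{herds} if $x_t$ converges almost surely to $\zero$ or $\one$. Since $p>0$, this is equivalent to $q_\infty\in\{0,1\}$ almost surely. The \emph{herding time} is
\[
T=\inf\{t\ge0:a_t=a_{t+1}=\cdots\in\{\zero,\one\}\}.
\]
If $T$ is finite, then
\begin{equation}\label{eq:after}
\hat q_t\le\|x_t-a_T\|_\infty\le(1-\alpha)^{t-T},\qquad t\ge T .
\end{equation}
Let $H_\cC(\alpha,x)$ be the supremum of $\E T$ over all $\cC$-processes with $x_0=x$, and let $H(\alpha)=\sup_xH_{\Call}(\alpha,x)$.

\subsection{Ties and traps}
The \emph{level} of a profile $a$ is $\pi^Ta$. Levels other than $0$ and $1$ are \emph{interior}. Let $g$ be the least distance between two distinct levels, so that $g\le p\le1/2$. The nonzero values of $\pi^Ta$ and of $1-\pi^Ta$ are at least $p$. Hence every law $\mu$ with $\pi^T\bar\mu=u$ satisfies
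\begin{equation}\label{eq:edge}
\Var_\mu(\pi^Ta)\ge\hat u\,(p-\hat u).
\end{equation}

A \emph{tie} at an interior level $r$ is a law with mean $r\one$ under which $\pi^Ta=r$ almost surely. A tie is \emph{invariant} if $W$ maps the affine hull of its support into itself. The existence of either object can be decided by one linear program for each candidate support. If $\cC$ contains no tie, then by compactness there is $\eta>0$ such that
\begin{equation}\label{eq:eta}
\mu(\pi^Ta\ne r)+\|\Pi\bar\mu\|^2\ge\eta
\end{equation}
for all $\mu\in\cC$ and all interior levels $r$.

A \emph{$\cC$-trap} is a nonempty set $K\subset\{x\in[0,1]^N:\pi^Tx=r\}$, for some $r\in(0,1)$, such that each $x\in K$ is the mean of a law $\mu\in\cC$ with $(1-\alpha)x+\alpha Wa\in K$ for all $a$ in the support of $\mu$. Unlike ties, traps depend on $\alpha$.

\section{Results}\label{sec:results}
The martingale $q_t$ can settle inside $(0,1)$ only if the actions remain on one interior level. Our strategy is therefore to estimate how often they must leave such a level. The first lemma turns any such estimate into a bound on the herding time.

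\begin{lem}\label{lem:escape}
Let $n\ge1$ be an integer and $L>0$. Suppose that $\sum_{t<n}\P(b_t\ne r)\ge L$ for every $\cC$-process and every interior level $r$. Put $\Theta=10n(n+\alpha^{-2})/(g^2L)$. Then every $\cC$-process satisfies
\[
\E T\le\Theta h(q_0),\qquad \P(T>u)\le e^{1-u/\Theta}\quad(u\ge0).
\]
\end{lem}

For small $\alpha$, the opinions stay close to each other under any dependence. Write $D_t=\|\Pi x_t\|^2$.

\begin{lem}\label{lem:sync}
There is $\gamma=\gamma(W)>0$ such that, for $\alpha\le1/2$, every process and every stopping time $\sigma$ with finite mean,
\begin{align}
\E\sum_{t<\sigma}D_t&\le\frac2\gamma\Big(\frac1\alpha+\alpha\E\sigma\Big),\label{eq:syncsum}\\
\E e^{\gamma D_\sigma/(8\alpha)}&\le e^{\gamma D_0/(8\alpha)}+3\E\sigma.\label{eq:syncexp}
\end{align}
\end{lem}

The next lemma takes the place of independence. It shows that the network itself can force the actions off a level.

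\begin{lem}\label{lem:leak}
Suppose that there is no invariant tie. There are $c,C$ such that, for all $\alpha\in(0,1)$ and $n=\lceil C\alpha^{-N}\rceil$, every process and every interior level $r$ satisfy
\[
\sum_{t<n}\P(b_t\ne r)\ge c\,n\,\alpha^{N-1}.
\]
\end{lem}

In the other direction, any tie can be used to slow the martingale down.

\begin{lem}\label{lem:slow}
Suppose that there is a tie at level $r$. For all $\alpha\le1/4$ and all $x_0$ there is a process such that, for every $n$,
\[
\E|q_n-r|\le|q_0-r|+C\,\frac{1+\alpha^2n}{\log(1/\alpha)} .
\]
\end{lem}

We can now state the general form of the convergence theorem.

\begin{thm}\label{thm:main}
For a dependence class $\cC$ and $\alpha\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $\cC$-process herds.
\item[(b)] There is no $\cC$-trap.
\item[(c)] There is $\Theta<\infty$ such that $\P(T>u)\le e^{1-u/\Theta}$ for every $\cC$-process and all $u\ge0$.
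\end{enumerate}
In that case, for $\epsilon,\delta\in(0,1)$, with probability greater than $1-\epsilon$ there is $m\in\{\zero,\one\}$ such that $\|x_t-m\|_\infty<\delta$ for all
\[
t\ge t_{\epsilon,\delta}=\lceil\Theta\log(3/\epsilon)\rceil+\lceil\alpha^{-1}\log(1/\delta)\rceil .
\]
\end{thm}
\begin{proof}
By \eqref{eq:after}, (c) implies (a) and the last assertion. If there is a trap, some $\cC$-process stays in it forever and has $q_t\equiv r\in(0,1)$. Thus (a) implies (b).

Assume (b). The specifications $(x_0,(\mu_w)_w)$ of $\cC$-processes, where $w$ runs over finite words, form a closed subset of the compact space $[0,1]^N\times\prod_w\cC$. Fix an interior level $r$. On this subset, $F_n=\sum_{t<n}\P(b_t\ne r)$ is a polynomial in finitely many coordinates, and it is nondecreasing in $n$.

Suppose that $\min F_n=0$ for all $n$. Then the nested compact sets $\{F_n=0\}$ have a common point, which is a $\cC$-process with $b_t=r$ almost surely for all $t$. For this process $q_t=\E_tb_t=r$, so the states that it visits with positive probability form a $\cC$-trap. This contradicts (b). Hence $\min F_n>0$ for all large $n$. There are finitely many levels, so Lemma~\ref{lem:escape} applies and gives (c).
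\end{proof}

\begin{cor}\label{cor:cases}
The conditions of Theorem~\ref{thm:main} hold for every $\alpha\in(0,1)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\cC=\cC_k$ for some agent $k$, and $W$ is any irreducible stochastic matrix.
\item[(ii)] $\cC=\Call$, and $W$ has no invariant tie. Here one can take $\Theta=C\alpha^{1-2N}$, and $H(\alpha)\le\Theta$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Split $\pi^Ta$ into $\pi_ka_k$ and the remaining terms. For $\mu\in\cC_k$ the two parts have nonnegative covariance, so
\begin{equation}\label{eq:oneagent}
\Var_\mu(\pi^Ta)\ge\pi_k^2\,\bar\mu_k(1-\bar\mu_k).
\end{equation}
A $\cC_k$-process that stays in a trap has $\Var_t(b_t)=0$, and thus $x_{t,k}\in\{0,1\}$ for all $t$. Since $|x_{t+1,k}-x_{t,k}|\le\alpha<1$, we get $x_{t,k}=x_{0,k}\in\{0,1\}$. But $P=(1-\alpha)I+\alpha W$ is primitive, so $\E x_t=P^tx_0\to r\one$ with $0<r<1$. This is a contradiction.

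(ii) Insert Lemma~\ref{lem:leak} into Lemma~\ref{lem:escape}, and use $N\ge2$.
\end{proof}

\subsection{Networks that need no independence}
Call a nonempty set $B$ of profiles with a common interior level \emph{self-sustaining} if $Wa\in\conv B$ for all $a\in B$.

\begin{cor}\label{cor:large}
If there is a self-sustaining set, then for every $\alpha\in(0,1)$ some process does not herd. If there is none, then for all $\alpha$ sufficiently close to $1$ every process herds.
\end{cor}
\begin{proof}
If $B$ is self-sustaining, then $\conv B$ is a $\Call$-trap. Conversely, let $K$ be a $\Call$-trap and let $B$ be the union of the supports of the laws in its definition. All profiles in $B$ have level $r$, and $K\subset\conv B$. Hence each $Wa$ with $a\in B$ is within $1-\alpha$ of $\conv B$ in the maximum norm. There are finitely many sets of profiles, so for $\alpha$ close to $1$ this forces $B$ to be self-sustaining.
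\end{proof}

For a strongly connected directed graph $G$, with loops allowed, let $\mathcal W(G)$ be the set of stochastic matrices whose positive entries are exactly the arcs of $G$. It is a product of open simplices, and we give it Lebesgue measure.

\begin{thm}\label{thm:generic}
If $G$ is aperiodic, then all $W\in\mathcal W(G)$ outside a closed null set have no tie. For these $W$ and every $\alpha\in(0,1)$, every process herds. If $G$ is periodic, then for every $W\in\mathcal W(G)$ there is a tie, and for every $\alpha\in(0,1)$ some process does not herd.
\end{thm}
\begin{proof}
Let $G$ be aperiodic. For profiles $a,a'$, the function $W\mapsto\pi(W)^T(a-a')$ is rational and continuous on $\mathcal W(G)$. It vanishes either identically or on a closed null set. Take $W$ outside these finitely many null sets, and suppose that it has a tie at level $r$ with support $B$. Then
\begin{equation}\label{eq:identical}
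\pi(W')^T(a-a')=0\quad\text{for all }a,a'\in B,\ W'\in\mathcal W(G).
\end{equation}

Let $Z$ be a simple cycle of $G$. Define $W^*$ by replacing the row of each vertex of $Z$ with a unit mass on its successor in $Z$. Every vertex can still reach $Z$, so the only stationary distribution of $W^*$ is uniform on $Z$. Consequently $\pi((1-s)W^*+sW)$ tends to this uniform distribution as $s\downarrow0$. By \eqref{eq:identical}, the integer $\sum_{i\in Z}a_i$ is the same for all $a\in B$. Its mean under the tie is $r|Z|$, so $r|Z|$ is an integer. The lengths of the simple cycles have greatest common divisor $1$. Therefore $r$ is an integer, which is impossible. Corollary~\ref{cor:cases}(ii) now gives herding.

If $G$ has period $d\ge2$, then $W$ permutes the indicator vectors of the $d$ cyclic classes cyclically. They all have level $1/d$, they form a self-sustaining set, and the uniform law on them is a tie.
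\end{proof}

\subsection{The herding time for small step sizes}
For a dependence class $\cC$, define
\[
v(x)=\min\{\Var_\mu(\pi^Ta):\mu\in\cC,\ \bar\mu=x\}.
\]
For $\Cind$ we have $v(x)=\sum_i\pi_i^2x_i(1-x_i)$. For $\Call$, the function $v(x)+(\pi^Tx)^2$ is the lower convex envelope of finitely many values, and so it is a maximum of finitely many affine functions. In both cases $v$ is continuous. By \eqref{eq:oneagent}, the classes $\Cind$ and $\cC_k$ never contain a tie.

\begin{thm}\label{thm:sharp}
Suppose that $\cC$ contains no tie. Then, for all sufficiently small $\alpha$ and all $x$,
\begin{equation}\label{eq:quadratic}
H_\cC(\alpha,x)\le C\alpha^{-2}h(\pi^Tx).
\end{equation}
If in addition $v$ is continuous, then $\alpha^2H_\cC(\alpha,x)\to\psi(\pi^Tx)$ uniformly in $x$ as $\alpha\to0$, where
\[
\psi(u)=2\int_0^1\frac{\min\{u,w\}-uw}{v(w\one)}\,dw .
\]
In particular, $\alpha^2\E T\to2h(\pi^Tx_0)/\sum_i\pi_i^2$ for independent actions.
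\end{thm}
\begin{proof}
By \eqref{eq:eta}, $\P_t(b_t\ne r)\ge\eta-D_t$ for interior $r$. Take $n=\lceil8/(\gamma\eta\alpha)\rceil$. For small $\alpha$, \eqref{eq:syncsum} gives $\sum_{t<n}\P(b_t\ne r)\ge\eta n/2$. Lemma~\ref{lem:escape} then gives \eqref{eq:quadratic}.

Let $v$ be continuous. Since $\cC$ contains no tie, $v(w\one)>0$ for $0<w<1$. Together with \eqref{eq:edge}, this gives $v(w\one)\ge c\hat w$. Hence $\psi$ is continuous on $[0,1]$, vanishes at both ends, and satisfies $\psi''(u)=-2/v(u\one)$ on $(0,1)$.

Fix $\rho\in(0,1/2)$ and let $\sigma=\inf\{t:\hat q_t\le\rho\}$. Below, $o(1)$ refers to $\alpha\to0$ with $\rho$ fixed, uniformly over $\cC$-processes. By \eqref{eq:after}, $\sigma\le T+\lceil\alpha^{-1}\log(1/\rho)\rceil$. Restarting at $\sigma$ and using \eqref{eq:quadratic} gives $\E T\le\E\sigma+C\alpha^{-2}h(\rho)$. Thus $\alpha^2\E\sigma$ is bounded, and
\begin{equation}\label{eq:compare}
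|\alpha^2\E T-\alpha^2\E\sigma|\le Ch(\rho)+o(1).
\end{equation}
The function $\psi''$ is uniformly continuous on $[\rho/2,1-\rho/2]$. Taylor's formula and \eqref{eq:martingale}, summed over $t<\sigma$, therefore yield
\[
\psi(q_0)-\E\psi(q_\sigma)=\alpha^2\,\E\sum_{t<\sigma}\frac{\Var_t(b_t)}{v(q_t\one)}+o(1).
\]
Here $\Var_t(b_t)\ge v(x_t)$, with equality for a process that always uses a minimizing law. By uniform continuity of $v$, for every $\epsilon>0$ there is $C_{\epsilon,\rho}$ with
\[
|v(x_t)/v(q_t\one)-1|\le\epsilon+C_{\epsilon,\rho}D_t\qquad(t<\sigma).
\]
Moreover $\alpha^2\E\sum_{t<\sigma}D_t=O(\alpha)$ by \eqref{eq:syncsum}. It follows that
\[
\alpha^2\E\sigma\le\psi(q_0)-\E\psi(q_\sigma)+o(1),
\]
with equality for the minimizing process. Finally, $0\le\psi(q_\sigma)\le\max_{\hat u\le\rho}\psi(u)$. Combine this with \eqref{eq:compare}, let $\alpha\to0$, and then let $\rho\to0$.

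For $\Cind$, the function $2h/\sum_i\pi_i^2$ has the same second derivative and boundary values as $\psi$, so the two are equal.
\end{proof}

Under arbitrary dependence, the networks fall into three classes.

\begin{thm}\label{thm:three}
Let $W$ be fixed.
\begin{enumerate}
\item[(i)] If there is no tie, then $\alpha^2H(\alpha)\to\max\psi\in(0,\infty)$ as $\alpha\to0$, where $\psi$ is computed for $\Call$.
\item[(ii)] If there is a tie but no invariant tie, then for small $\alpha$,
\[
c\,\alpha^{-2}\log(1/\alpha)\le H(\alpha)\le C\alpha^{1-2N}.
\]
\item[(iii)] If there is an invariant tie, then $e^{c/\alpha}\le H(\alpha)\le\infty$ for small $\alpha$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:sharp}, and the upper bound in (ii) is Corollary~\ref{cor:cases}(ii).

For the lower bound in (ii), start the process of Lemma~\ref{lem:slow} at $r\one$ and put $n=\lfloor c_1\alpha^{-2}\log(1/\alpha)\rfloor$. If $c_1$ and $\alpha$ are small, then $\E|q_n-r|\le\hat r/4$. So $\hat q_n\ge\hat r/2$ with probability at least $1/2$. On that event, \eqref{eq:after} gives $T\ge n-\alpha^{-1}\log(2/\hat r)$.

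For (iii), let $B$ be the support of an invariant tie at level $r$, and let $A$ be its affine hull. The point $r\one$ is a convex combination of all points of $B$ with positive weights, so it lies in the relative interior of $\conv B$. On $A$ we have $\Pi x=x-r\one$. Hence there is $\rho>0$ such that every $x\in A$ with $\|\Pi x\|^2\le\rho$ belongs to $\conv B$.

Start at $r\one$, and use laws supported in $B$ before the time $\sigma=\inf\{t:D_t>\rho\}$. This is possible because $WA\subset A$ keeps $x_t$ in $A$. No profile in $B$ is unanimous, so $T\ge\sigma$. Either $\E\sigma=\infty$, or \eqref{eq:syncexp} gives $e^{\gamma\rho/(8\alpha)}\le1+3\E\sigma$.
\end{proof}

\subsection{Time-variant step sizes}
Now replace $\alpha$ in \eqref{eq:RA} by a deterministic sequence $\alpha_t$. If $0<q_0<1$, all $\alpha_t<1$ and $\sum_t\alpha_t^2<\infty$, then no process herds \cite[Proposition~2.6]{ACG2}. The converse, without independence, depends on the network.

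\begin{thm}\label{thm:variant}
If there is no tie, then every process herds, for every sequence $\alpha_t\in(0,1]$ with $\sum_t\alpha_t^2=\infty$. If there is a tie, then there is a nonincreasing sequence in $(0,1)$ with $\sum_t\alpha_t^2=\infty$ for which some process does not herd.
\end{thm}
\begin{proof}
Suppose that there is no tie. By Theorem~\ref{thm:generic}, $W$ is aperiodic. So the space $\{f:\pi^Tf=0\}$ has a norm in which $W$ has operator norm $\theta<1$. In that norm, $(1-\alpha_t)I+\alpha_tW$ contracts by the factor $1-(1-\theta)\alpha_t$. Since $\sum_t\alpha_t=\infty$, we obtain $\Pi\,\E_sa_t=\Pi\,\E_sx_t\to0$ as $t\to\infty$, for each fixed $s$.

Let $r$ be a level nearest to $q_s$. If $r$ is interior, then \eqref{eq:eta} for $\Call$ gives $\liminf_t\P_s(b_t\ne r)\ge\eta$. If $r\in\{0,1\}$, then $\P_s(b_t\ne r)\ge\E_s|b_t-r|\ge\hat q_s$. All other levels are at distance at least $g/2$ from $q_s$. Therefore
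\[
\liminf_{t\to\infty}\E_s(b_t-q_s)^2\ge\tfrac14g^2\min\{\eta,\hat q_s\}.
\]
On the other hand, orthogonality of martingale increments gives, for $t\ge s$,
\[
\E_s(b_t-q_s)^2\le\E_s(q_\infty-q_s)^2+\E_s(b_t-q_t)^2,
\]
and also $\sum_{t\ge s}\alpha_t^2\,\E_s(b_t-q_t)^2\le1$. So $\E_s(b_t-q_t)^2$ tends to zero along a subsequence, and
\[
\E_s(q_\infty-q_s)^2\ge\tfrac14g^2\min\{\eta,\hat q_s\}.
\]
Take expectations and let $s\to\infty$. By bounded convergence, $\hat q_\infty=0$ almost surely.

Now suppose that there is a tie at level $r$, and start at $r\one$. For $j=1,2,\dots$, run the process of Lemma~\ref{lem:slow} for $\lceil\beta_j^{-2}\rceil$ steps with step size $\beta_j=e^{-Mj^2}$, where $M\ge2$. Each block adds between $1$ and $2$ to $\sum_t\alpha_t^2$. The lemma gives $\E|q_\infty-r|\le\sum_j3C/(Mj^2)$, which is less than $\hat r$ for large $M$. Herding would imply $|q_\infty-r|\ge\hat r$ almost surely.
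\end{proof}

\subsection{Examples}
All three classes in Theorem~\ref{thm:three} occur.

\emph{No tie.} If $\pi_k>1/2$ for some $k$, then the level determines $a_k$, so there is no tie. For $N=2$ and $\pi_1\ne\pi_2$, the least covariance of the two actions gives $v(w\one)=\hat w(\pi_1^2+\pi_2^2-\hat w)$. The worst mean herding time from $q_0=1/2$ is thus asymptotic to $2\alpha^{-2}\log(1+(\pi_1-\pi_2)^{-2})$.

\emph{A tie that is not invariant.} Take the undirected triangle on agents $2,3,4$, attach agent $1$ to agent $2$, and let each agent weight its neighbors equally. Then $\pi^T=(1,3,2,2)/8$. At levels $1/8$ and $2/8$ we have $a_2=0$, and at level $3/8$ we have $a_1=a_3+a_4$. So there is no tie at these levels or, by complementation, at levels above $1/2$. The only tie is uniform on $(1,1,0,0)$ and $(0,0,1,1)$. The matrix $W$ maps the first profile to $(1,\frac13,\frac12,\frac12)$, which is off the line through the two.

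\emph{An invariant tie.} If $W$ is doubly stochastic, then the uniform law on the unit vectors is an invariant tie. Its support is self-sustaining, so $H(\alpha)=\infty$ for all $\alpha$.

\section{Discussion}\label{sec:discussion}
\subsection{The relation to grand couplings}
Let $F_1,F_2,\dots$ be independent and identically distributed random maps of the agents, with $\P(F_t(i)=j)=w_{ij}$. For any profile $a_0$, the profiles $a_t=a_0\circ F_1\circ\dots\circ F_t$ form a process with $\alpha=1$. Theorems~\ref{thm:generic} and \ref{thm:variant} thus recover the known generic coalescence on aperiodic supports \cite{classes}.

The partition criterion of \cite{GP} does not extend to the RA model. A partition into two or more sets of equal mass gives a tie, but there are other ties. The vector $\pi^T=(2,1,1,1)/5$ has no such partition. Let agent $1$ alone take action $1$ with probability $2/5$, and otherwise let a uniformly chosen pair of the other agents take it. This is a tie, and $\{\frac25\one\}$ is a $\Call$-trap for $W=\one\pi^T$.

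\subsection{On the complexity of the criterion}
For $W=\one\pi^T$, a tie at level $r$ gives the trap $\{r\one\}$. So for such $W$, all processes herd if and only if there is no tie. Given positive integers $c_1,\dots,c_n$, take $\pi$ proportional to $(c_1,\dots,c_n,M,M)$ with $M=1+\sum_ic_i$. The level determines $a_{n+1}+a_{n+2}$. Under a tie this integer equals $2r$, so $r=1/2$, and the $c_i$ can be split into two parts of equal sum. Conversely, such a split gives a tie on two complementary profiles.

This is a reduction from the NP-complete problem \textsc{Partition}. Hence, for any fixed $\alpha\in(0,1)$, it is coNP-hard to decide whether all processes herd for a given rational $W$. Related hardness results for joint mixability are surveyed in \cite{wang}.

\section{Conclusions}\label{sec:conclusions}
With a constant step size, herding on a strongly connected network requires much less than independent actions. One uncorrelated agent always suffices, and for almost all weights on an aperiodic graph nothing is needed beyond the marginal laws. Ties and invariant ties separate the quadratic, polynomial and exponential regimes of the worst herding time.

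Some questions remain open. We have not determined the exact order of $H(\alpha)$ in Theorem~\ref{thm:three}(ii). When there is an invariant tie but no self-sustaining set, Theorem~\ref{thm:main} is exact, but it is not a finite test for a given $\alpha$. Finally, our constants depend on $W$, and we have not studied their growth with $N$.

\appendix
\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Put $m_t=\min\{1,\hat q_t/(\alpha p)\}$. Suppose that $q_t\le1/2$; the other case is symmetric. We always have $\P_s(a_s\ne\zero)\le q_s/p$. As long as the profiles from time $t$ on equal $\zero$, we have $q_s=(1-\alpha)^{s-t}q_t$. Summing over the first time of a nonzero profile gives
\begin{equation}\label{eq:run}
\P_t(T>t)\le\P_t(a_s\ne\zero\text{ for some }s\ge t)\le m_t .
\end{equation}
We bound $\sum_t\E m_t$ with the nonnegative supermartingale $h(q_t)$, using $-h''(u)\ge\max\{4,1/\hat u\}$.

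First let $0<\hat q_t\le p/2$. Since $|q_{t+1}-q_t|\le\alpha$, Taylor's formula and \eqref{eq:edge} give
\[
h(q_t)-\E_th(q_{t+1})\ge\frac{\alpha^2p\,\hat q_t}{4(\hat q_t+\alpha)}\ge\frac{\alpha^2p^2}{8}\,m_t .
\]
As $m_t=0$ when $\hat q_t=0$, it follows that
\begin{equation}\label{eq:outer}
\sum_t\E[m_t;\ \hat q_t\le p/2]\le\frac{8h(q_0)}{\alpha^2p^2}.
\end{equation}

Next consider a $\cC$-process with $\hat q_0>p/2$. Since $p$ and $1-p$ are levels, a level $r$ nearest to $q_0$ is interior. All other levels are at distance at least $g/2$ from $q_0$. The sequence $V_t=\E(q_t-q_0)^2$ is nondecreasing, and
\[
\tfrac14g^2\,\P(b_t\ne r)\le\E(b_t-q_0)^2=V_t+\alpha^{-2}(V_{t+1}-V_t).
\]
Summing over $t<n$ gives $g^2L/4\le(n+\alpha^{-2})V_n$. Hence
\[
h(q_0)-\E h(q_n)\ge2V_n\ge\kappa:=\frac{g^2L}{2(n+\alpha^{-2})}.
\]
For a general $\cC$-process, we restart at each time $t$ and obtain
\begin{equation}\label{eq:inner}
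\kappa\sum_t\P(\hat q_t>p/2)\le\sum_t\E[h(q_t)-h(q_{t+n})]\le nh(q_0).
\end{equation}
Since $L\le n$ and $g\le p$, \eqref{eq:outer} and \eqref{eq:inner} give $\sum_t\E m_t\le\Theta h(q_0)$. By \eqref{eq:run}, $\E T\le\Theta h(q_0)$.

For the tail, let $\Phi_t=\E_t\sum_{s\ge t}m_s$. By restarting, $\Phi_t\le\Theta\log2\le0.7\Theta$. We claim that $\Phi_t\le\Theta m_t$. This is clear if $m_t=1$. Otherwise, say $q_t\le1/2$. The terms $m_s$ up to and including the first time of a nonzero profile sum to at most $m_t/\alpha$. By \eqref{eq:run}, that time is finite with probability at most $m_t$. Since $\Theta\ge40\alpha^{-2}$, we get $\Phi_t\le m_t(\alpha^{-1}+0.7\Theta)\le\Theta m_t$.

Thus $\E\Phi_{t+1}=\E\Phi_t-\E m_t\le(1-1/\Theta)\E\Phi_t$, and
\[
\E(T-t)^+\le\E\Phi_t\le0.7\Theta e^{-t/\Theta}.
\]
For $u\ge\Theta$, take $t=\lfloor u-0.7\Theta\rfloor\ge u-\Theta$. Markov's inequality gives $\P(T>u)\le e^{-t/\Theta}\le e^{1-u/\Theta}$. For $u<\Theta$ the bound is trivial.
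\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sync}]
Let $\gamma$ be the minimum of $\|f-Wf\|^2$ over all $f$ with $\pi^Tf=0$ and $\|f\|=1$. Jensen's inequality gives $\|Wf\|\le\|f\|$, and irreducibility then gives $0<\gamma\le4$. Put $P=(1-\alpha)I+\alpha W$. If $\pi^Tf=0$, then
\begin{align*}
\|Pf\|^2&=(1-\alpha)\|f\|^2+\alpha\|Wf\|^2\\
&\qquad-\alpha(1-\alpha)\|f-Wf\|^2\\
&\le(1-\gamma\alpha/2)\|f\|^2 .
\end{align*}
We have $\Pi x_{t+1}=P\Pi x_t+\alpha\xi_t$, where $\xi_t=\Pi W(a_t-x_t)$ satisfies $\E_t\xi_t=0$ and $\|\xi_t\|\le1$. Therefore
\[
D_{t+1}\le(1-\gamma\alpha/2)D_t+2\alpha Y_t+\alpha^2,
\]
where $Y_t=\langle P\Pi x_t,\xi_t\rangle$ has $\E_tY_t=0$ and $Y_t^2\le D_t$. Summing over $t<\sigma$, taking expectations and using $D_0\le1$ gives \eqref{eq:syncsum}.

Let $\lambda=\gamma/(8\alpha)$. A centered variable $Y$ with $|Y|\le y$ satisfies $\E e^Y\le\cosh y\le e^{y^2/2}$. Hence
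\[
\E_te^{\lambda D_{t+1}}\le\exp\big(\lambda D_t-\gamma^2D_t/32+\gamma\alpha/8\big).
\]
The right side is at most $e^{\lambda D_t}$ if $D_t\ge4\alpha/\gamma$, and at most $e^{3/4}<3$ otherwise. So $\E_te^{\lambda D_{t+1}}\le e^{\lambda D_t}+3$, and summing over $t<\sigma$ gives \eqref{eq:syncexp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
We use Hoffman's bound \cite{hoffman}: for a solvable finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant, depending only on the system, times the largest violation of a constraint at that point.

Fix $n\ge1$, and let $\nu$ be the average of the unconditional laws of $a_0,\dots,a_{n-1}$. Summing $\E x_{t+1}-\E x_t=\alpha(W-I)\E a_t$ gives
\begin{equation}\label{eq:almoststationary}
\|(W-I)\bar\nu\|_\infty\le1/(\alpha n).
\end{equation}
For a set $B$ of profiles, put $\omega(B)=\nu(a\notin B)+1/(\alpha n)$. We shrink the set of profiles of level $r$ to the empty set by two operations, and keep track of $\omega$. There are finitely many sets $B$, so all constants can be chosen uniformly.

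\emph{First operation.} For a set $B$ of profiles of level $r$, let $B'$ be the union of the supports of all ties supported in $B$. Consider the following system in the unknowns $y(a)$:
\[
y\ge0,\quad y(a)=0\ \ (a\notin B),\quad (W-I)\sum_ay(a)\,a=0 .
\]
It has the solution $0$. By irreducibility, a nonzero solution, once normalized, has a mean proportional to $\one$, and so it is a tie. Thus all solutions vanish outside $B'$. By \eqref{eq:almoststationary}, $\nu$ violates each constraint by at most $\omega(B)$. Hoffman's bound gives
\begin{equation}\label{eq:firstop}
\omega(B')\le C\omega(B).
\end{equation}

\emph{Second operation.} Suppose that $B'$ is nonempty. An average of ties at level $r$ is a tie, so $B'$ is the support of a tie. Let $A$ be its affine hull, and put $B''=\{a\in B':Wa\in A\}$. The tie is not invariant, so $B''$ does not affinely span $A$.

Let $\Delta(z)$ be the distance from $z$ to $A$. It is a seminorm of $z-r\one$, and it is at most $1$ on the cube. By Jensen's inequality and \eqref{eq:RA},
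\begin{gather*}
\E\Delta(x_t)\le\E\Delta(a_t)\le\P(a_t\notin B'),\\
\alpha\Delta(Wa_t)\le\Delta(x_{t+1})+\Delta(x_t).
\end{gather*}
Averaging over $t<n$, we obtain
\[
\alpha\sum_a\nu(a)\Delta(Wa)\le2\nu(a\notin B')+1/n\le2\omega(B').
\]
Since $\Delta(Wa)\ge c$ for $a\in B'\setminus B''$, it follows that
\begin{equation}\label{eq:secondop}
\omega(B'')\le C\alpha^{-1}\omega(B').
\end{equation}

Let $B_0$ be the set of all profiles of level $r$, and let $B_{j+1}=B_j''$ as long as $B_j'$ is nonempty. The affine dimensions of the nonempty sets $B_j'$ strictly decrease. They are at most $N-1$, and they are at least $1$ because $r\one$ is not a profile. Hence $B_j'=\emptyset$ for some $j\le N-1$. By \eqref{eq:firstop} and \eqref{eq:secondop}, there is $C_1=C_1(W)$ with
\[
1\le\omega(\emptyset)\le C_1\alpha^{1-N}\Big(\nu(\pi^Ta\ne r)+\frac1{\alpha n}\Big).
\]
For $n=\lceil2C_1\alpha^{-N}\rceil$ this gives $\nu(\pi^Ta\ne r)\ge\alpha^{N-1}/(2C_1)$, which is the claim.
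\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
At a state $x$, put $\rho=\|x-r\one\|_\infty/\hat r$. If $\rho=0$, use the tie. If $\rho\ge1$, use the product law with mean $x$. Otherwise, use the tie with probability $1-\rho$, and with probability $\rho$ use the product law with mean $r\one+(x-r\one)/\rho\in[0,1]^N$. In every case the mean is $x$, and the level differs from $r$ with probability at most $\rho$. With $z_t=q_t-r$, we get
\begin{equation}\label{eq:smallvar}
\Var_t(b_t)\le\E_t(b_t-r)^2\le C\big(|z_t|+\sqrt{D_t}\big).
\end{equation}

Let $s=\sqrt\alpha\le1/2$ and
\[
\phi(z)=(|z|+s)\log(1+|z|/s)-|z| .
\]
This function is twice continuously differentiable, with $\phi''(z)=1/(|z|+s)$. Since $|z_{t+1}-z_t|\le\alpha\le s/2$, we have $\phi''\le2/(|z_t|+s)$ between $z_t$ and $z_{t+1}$. Taylor's formula and \eqref{eq:smallvar} give
\[
\E_t\phi(z_{t+1})-\phi(z_t)\le\frac{\alpha^2\Var_t(b_t)}{|z_t|+s}\le C\alpha^2\Big(1+\frac{D_t}\alpha\Big).
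\]
By \eqref{eq:syncsum}, $\E\phi(z_n)\le\phi(z_0)+C(1+\alpha^2n)$.

Finally, $\phi(z)-|z|\log(1/s)$ is the sum of $|z|\log(|z|+s)$ and $s\log(1+|z|/s)-|z|$. For $|z|\le1$, each of these has absolute value at most $1$. Dividing by $\log(1/s)=\frac12\log(1/\alpha)$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{degroot} M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, 1974.
\bibitem{martins} A.~C.~R. Martins, ``Continuous opinions and discrete actions in opinion dynamics problems,'' \emph{Int. J. Mod. Phys. C}, vol.~19, 2008.
\bibitem{LS} A.~Leshem and A.~Scaglione, ``The impact of random actions on opinion dynamics,'' arXiv:1704.01660, 2017.
\bibitem{ADL} O.~Abrahamsson, D.~Danev, and E.~G. Larsson, ``Strong convergence of a random actions model in opinion dynamics,'' arXiv:2401.16574, 2024.
\bibitem{ACG1} G.~Aletti, I.~Crimaldi, and A.~Ghiglietti, ``Networks of reinforced stochastic processes: A complete description of the first-order asymptotics,'' \emph{Stochastic Process. Appl.}, vol.~176, 104427, 2024.
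\bibitem{ACG2} G.~Aletti, I.~Crimaldi, and A.~Ghiglietti, ``Networks of reinforced stochastic processes: Probability of asymptotic polarization and related general results,'' arXiv:2212.07687, 2022.
\bibitem{arieli} I.~Arieli, Y.~Babichenko, and M.~Mueller-Frank, ``Naive learning through probability overmatching,'' \emph{Oper. Res.}, vol.~70, pp.~3420--3431, 2022.
\bibitem{aysal} T.~C. Aysal, M.~J. Coates, and M.~G. Rabbat, ``Distributed average consensus with dithered quantization,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.
\bibitem{friedman} J.~Friedman, ``On the road coloring problem,'' \emph{Proc. Amer. Math. Soc.}, vol.~110, pp.~1133--1135, 1990.
\bibitem{GP} V.~V. Gusev and E.~V. Pribavkina, ``Synchronizing automata and principal eigenvectors of the underlying digraphs,'' arXiv:1511.09079, 2015.
\bibitem{GH} G.~R. Grimmett and M.~Holmes, ``Coalescence in Markov chains,'' arXiv:2510.13572, 2025.
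\bibitem{classes} ``On the number and sizes of coalescence classes in finite Markov chains,'' arXiv:2612.29619, 2026.
\bibitem{wang} R.~Wang, ``Current open questions in complete mixability,'' arXiv:1411.6190, 2014.
\bibitem{bertsekas} D.~P. Bertsekas, ``Infinite-time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~17, 1972.
\bibitem{norman} M.~F. Norman, \emph{Markov Processes and Learning Models}. Academic Press, 1972.
\bibitem{nagylaki} T.~Nagylaki, ``The strong-migration limit in geographically structured populations,'' \emph{J. Math. Biol.}, vol.~9, 1980.
\bibitem{hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, 1982.
\bibitem{hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.
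\end{thebibliography}
\end{document}
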